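\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rD}{\mathrm{D}}

\begin{document}
\title{Quantum Diffusion Filtering from Two Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Belavkin's linear filtering theorem for a quantum Markov diffusion over an arbitrary $*$-algebra, under nondemolition observation of a locally square-integrable signal. The flow need not be unitarily implemented, and its coefficients may be unbounded.

The matrix elements of the unnormalized a posteriori state are defined as densities with respect to Wiener measure. One consequence of the classical It\^o isometry, used twice, shows that these densities exist and that they satisfy the filtering equation.

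Their Fourier transforms solve a deterministic equation, and so do their Laplace transforms when the output has locally bounded exponential moments. If that equation is uniquely solvable, the filtering equation has no other integrable solution.
\end{abstract}

\maketitle

\section*{Introduction}

Since the work of Zakai \cite{Z}, the conditional law of a diffusion observed in white noise has been described, up to normalization, by a linear stochastic equation. Belavkin showed that this description survives when the functions of the diffusion are replaced by a noncommutative algebra, provided that present observables commute with past observations. Theorem~1 of \cite{B} states this for a flow over any initial $*$-algebra. It identifies the solution of the linear equation with the unnormalized a posteriori state, and deduces its uniqueness from that of an averaged, deterministic equation.

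There are three standard derivations of such equations from a quantum stochastic model. The one in \cite{B} applies the quantum It\^o formula to exponentials of the output. It obtains absolute continuity of the output law from an auxiliary unitary process, supposes that the filter has an It\^o differential, and compares coefficients. This supposition is retained in later versions \cite{GK,GR}. The innovations method \cite{B92,BGM} constructs a noncommutative conditional expectation and represents its martingale part through the innovation. It leads to the nonlinear equation, from which the linear one has still to be recovered. The reference probability method \cite{BH,BHJ} is the most direct of the three. It starts from a unitary cocycle implementing the flow, solves a second quantum stochastic equation, and applies a noncommutative Bayes formula. A flow given only by its structure maps comes with no such cocycle.

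The proof below dispenses with all these constructions and with the quantum It\^o formula. We define the filter $x_t$ as a scalar Radon--Nikodym derivative on the space of output paths $y$, and compute the drifts of $x_t$ and $y_tx_t$. The first shows that $x_t$ is an It\^o process, and the second gives its noise coefficient. The same computation, made for $y_t$ and $y_t^2$, proves the absolute continuity needed to define $x_t$. In particular, existence of a solution is proved without any uniqueness hypothesis.

The ingredients are known. Letting a quantum equation act on the vacuum, where the annihilation integral disappears, is the device attributed to Holevo \cite{H} in \cite{BH}. A posteriori states appear as Radon--Nikodym derivatives in Ozawa's work \cite{O}. Representing a martingale and identifying its integrand by a product rule is the method of Fujisaki, Kallianpur and Kunita \cite{FKK}; here it is used under Wiener measure, where the ordinary representation theorem suffices. The last step of Proposition~\ref{ac} is due to Kailath and Zakai \cite{KZ}. Our contribution is the reduction of the general theorem to Lemma~\ref{key}.

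Section~1 contains the hypotheses, this lemma and absolute continuity. Section~2 proves the theorem. For unbounded operators, \cite{B} leaves implicit the sense of commutation, the class of solutions, and the finiteness of the exponential expectations in its statement. We take commutation in the spectral sense, consider solutions with integrable matrix elements, and state the necessary finiteness condition as (E). The Appendix, which the proof does not use, compares our reading with the algebraic and operator-valued ones.

\section{Observed quantum diffusion and its output}

\noindent\textbf{1.1. Notation.}
We use the setting of \cite{B}. Let $\rH$ be a Hilbert space, with scalar product linear in the second argument. Let $\rH_\xi\subseteq\rH$, $\xi>1$, be Hilbert spaces whose norms dominate that of $\rH$ and are nondecreasing in $\xi$, with dense union $\rD$. Let $\mathcal F$ be the Fock space over the complex space $\mathcal K=L^2(\mathbf R_+)$, with vacuum $\delta_\emptyset$, number operator $N$, and annihilation and creation processes $A_t,A_t^*$. The norms $\|\xi^{N/2}f\|$ define spaces $\mathcal F_\xi$. Put
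\[
\mathcal H=\rH\otimes\mathcal F,\qquad
\mathcal H_\xi=\rH_\xi\otimes\mathcal F_\xi,\qquad
\mathcal D=\textstyle\bigcup_{\xi>1}\mathcal H_\xi ,
\]
and identify $\psi\in\rH$ with $\psi\otimes\delta_\emptyset$.

Write $\|Z\|_\zeta^\xi$ for the norm of $Z:\mathcal H_\zeta\to\mathcal H_\xi$. A strongly measurable function $Z(t):\mathcal D\to\mathcal D$ is \emph{locally $p$-integrable} if, for all $\zeta>1$ and $T<\infty$, the function $\|Z(t)\|_\zeta^\xi$ is in $L^p[0,T]$ for some $\xi>1$. It is \emph{adapted} if $Z(t)$ acts as the identity on the Fock factor over $(t,\infty)$.

The Wiener--Segal isomorphism identifies $\mathcal H$ with the square-integrable $\rH$-valued functionals of a Wiener process $w$, and $A_t+A_t^*$ with multiplication by $w_t$. For adapted, locally square-integrable $Z$ and $\psi\in\rD$ one has \cite{HP,M}
\begin{equation}\label{vac}
\Big(\int_0^tZ\,\dd A\Big)\psi=0,\qquad
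\Big(\int_0^tZ\,\dd A^*\Big)\psi=\int_0^tZ(r)\psi\,\dd w_r .
\end{equation}
Nothing else about quantum stochastic integrals is needed.

Besides It\^o's formula and isometry, we use the following textbook facts \cite[Chapters I, IV, V, VIII]{RY}.
\begin{itemize}
\item (Kolmogorov) A process whose increments have fourth moments $O(|t-s|^2)$ on bounded intervals has a continuous modification.
\item (L\'evy) A real continuous local martingale $M$ with $M_0=0$ and $[M]_t=t$ is a Wiener process. A continuous local martingale of finite variation is constant.
\item (Girsanov) If $M$ is a Wiener process and $m$ is progressive with $\int_0^Tm_r^2\,\dd r$ bounded, then the law of $M+\int m\,\dd r$ on $[0,T]$ is equivalent to Wiener measure.
\item (It\^o) A martingale in the augmented filtration of a Wiener process $y$ has a version $\mathrm{const}+\int h\,\dd y$, with $h$ progressive and pathwise locally square-integrable.
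\end{itemize}

\medskip\noindent\textbf{1.2. The flow and the measurement.}
Let $\mathcal A$ be a unital $*$-algebra of operators on $\rD$. Let $y$ be the coordinate process on $\mathbf R^{\mathbf R_+}$, and put $\Sigma_t=\sigma(y_s:s\le t)$. The standing assumptions are as follows.

\smallskip
(A) The maps $\iota(t,\cdot)$ are adapted unital $*$-representations of $\mathcal A$ on $\mathcal D$, with $\iota(0,X)=X\otimes1$ and
\[
\dd\iota(t,X)+\iota(t,\gamma_tX)\,\dd t
=\iota(t,\delta_t^*X)\,\dd A_t+\iota(t,\delta_tX)\,\dd A_t^* .
\]
Here $\gamma_t,\delta_t^*,\delta_t:\mathcal A\to\mathcal A$ are linear. The coefficient of $\dd t$ is locally integrable, and the other two are locally square-integrable.

\smallskip
(B) The signal $G(t)=\iota(t,G_t)$, where $G_t=G_t^*\in\mathcal A$, is locally square-integrable. The outputs
\[
Y(t)=\int_0^tG(r)\,\dd r+A_t+A_t^*
\]
are essentially self-adjoint on $\mathcal D$, and their spectral projections commute. We write $f(Y)$ for the resulting functional calculus on path space.

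\smallskip
(C) The observation is nondemolition: for $B\in\Sigma_t$, $X\in\mathcal A$, $\chi\in\rD$, $h\in\mathcal D$,
\[
\big(1_B(Y)\chi\mid\iota(t,X)h\big)=\big(1_B(Y)\iota(t,X^*)\chi\mid h\big).
\]

The output law for a unit vector $\chi$ is $\QQ_\chi(B)=\|1_B(Y)\chi\|^2$. Wiener measure on the same path space is $\PP$, with expectation $\E$. Under either measure we use the augmented filtration, and a continuous modification of $y$ once it is known to exist. This changes no probabilities, since each set in $\Sigma_t$ depends on countably many coordinates.

Put
\[
\kappa_tX=G_tX+\delta_tX .
\]
In the notation $\delta_tX=\frac12[X,G_t]-\alpha_t(X)$ of \cite{B}, this is $\frac12(G_tX+XG_t)-\alpha_t(X)$. By \eqref{vac}, for $\chi,\psi\in\rD$,
\begin{equation}\label{vec}
\begin{aligned}
\dd\,\iota(t,X)\psi&=-\iota(t,\gamma_tX)\psi\,\dd t+\iota(t,\delta_tX)\psi\,\dd w_t,\\
\dd\,Y(t)\chi&=G(t)\chi\,\dd t+\chi\,\dd w_t .
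\end{aligned}
\end{equation}
An It\^o integral raises $N$ by one, so $\|\int\sigma\,\dd w\|_\xi^2=\xi\int\|\sigma_r\|_\xi^2\,\dd r$. Hence on each bounded interval $\iota(t,X)\psi$ is bounded in some $\mathcal H_\xi$, and therefore $\iota(t,\kappa_tX)\psi$ is square-integrable in $\mathcal H$.

\medskip\noindent\textbf{1.3. The basic identities.}
Both processes in \eqref{vec} have the form
\[
v_t=v_0+\int_0^tb_r\,\dd r+\int_0^t\sigma_r\,\dd w_r,\qquad v_0\in\rH,
\]
with $b,\sigma$ adapted to $w$ and $\|b_r\|+\|\sigma_r\|^2$ locally integrable.

\begin{lemma}\label{key}
Let $v$ have this form, $\chi\in\rD$, $s\le t$, and $F=1_B(Y)$ with $B\in\Sigma_s$. Then
\begin{align}
(F\chi\mid v_r)\Big|_s^t&=\int_s^t(F\chi\mid b_r)\,\dd r,\label{one}\\
(FY(r)\chi\mid v_r)\Big|_s^t&=\int_s^t\big\{(FY(r)\chi\mid b_r)+(FG(r)\chi\mid v_r)+(F\chi\mid\sigma_r)\big\}\,\dd r.\label{two}
\end{align}
\end{lemma}

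\begin{proof}
For a second process $\dd u=a\,\dd r+\tau\,\dd w$ of the same kind on $[s,t]$, the It\^o isometry gives
\[
\dd(u\mid v)=\{(u\mid b)+(a\mid v)+(\tau\mid\sigma)\}\,\dd r .
\]
Like the outputs up to time $s$, the projection $F$ acts as the identity on the noise after $s$. So for $r\ge s$ it preserves adaptedness and commutes with multiplication by $w_r-w_s$. Take first $u_r=F\chi$, and then $u_r=FY(r)\chi$, for which $a_r=FG(r)\chi$ and $\tau_r=F\chi$.
\end{proof}

\noindent\textbf{1.4. The output law.}
The lemma is first applied to the output itself.

\begin{proposition}\label{ac}
Under \textup{(A)} and \textup{(B)}, $\QQ_\chi\ll\PP$ on $\Sigma_T$ for every unit vector $\chi\in\rD$ and every $T<\infty$.
\end{proposition}

\begin{proof}
Write $\QQ=\QQ_\chi$. The operators $A_t-A_s$ and $A_t^*-A_s^*$ have norm at most $\sqrt{(n+1)(t-s)}$ on $n$-particle vectors. Together with the Schwarz inequality for $\int_s^tG\,\dd r$, this gives for each $\zeta>1$ a $\xi\in(1,\zeta)$ with $\|Y(t)-Y(s)\|_\zeta^\xi\le C\sqrt{t-s}$ on $[0,T]$. Using this bound twice, we get
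\[
\int|y_t-y_s|^4\,\dd\QQ=\|(Y(t)-Y(s))^2\chi\|^2\le C'(t-s)^2 .
\]
Thus $y$ may be taken continuous under $\QQ$.

By the Riesz theorem there is a real $m_r\in L^2(\Sigma_r,\QQ)$, of norm at most $\|G(r)\chi\|$, such that
\[
\int fm_r\,\dd\QQ=\operatorname{Re}\,(f(Y)\chi\mid G(r)\chi)
\qquad\text{for all real }f\in L^2(\Sigma_r,\QQ).
\]
Choose a progressive version; then $\int_0^Tm_r^2\,\dd r<\infty$ almost surely. For $v_r=Y(r)\chi$, the real parts of \eqref{one} and \eqref{two} say that
\[
M_t=y_t-\int_0^tm_r\,\dd r\qquad\text{and}\qquad y_t^2-\int_0^t(2y_rm_r+1)\,\dd r
\]
are $\QQ$-martingales. Comparison with It\^o's formula for $y^2$ gives $[M]_t=t$, so $M$ is a Wiener process.

Let $\tau_n$ be the time at which $\int_0^tm_r^2\,\dd r$ reaches $n$. By Girsanov's theorem, $M_t+\int_0^{t\wedge\tau_n}m_r\,\dd r$ has a law equivalent to $\PP$ on $[0,T]$. It equals $y$ there if $\tau_n\ge T$. Hence a $\PP$-null set $B\in\Sigma_T$ has $\QQ(B)\le\QQ(\tau_n<T)\to0$.
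\end{proof}

\section{Filtering of the observed diffusion}

\noindent\textbf{2.1. The two equations.}
The linear filtering equation and its averaged form, for $g\in\mathcal K$, are
\begin{align}
\dd\mu^t(X)+\mu^t(\gamma_tX)\,\dd t&=\mu^t(\kappa_tX)\,\dd y_t,&\mu^0(X)&=X,\label{sde}\\
\frac{\dd}{\dd t}\mu_g^t(X)+\mu_g^t(\gamma_tX)&=g(t)\,\mu_g^t(\kappa_tX),&\mu_g^0(X)&=X.\label{ode}
\end{align}
The unknowns are linear in $X\in\mathcal A$. Both equations are read in integral form for the matrix elements $(\chi\mid\mu^t(X)\psi)$, which are sesquilinear in $\chi,\psi\in\rD$. Relations between random variables hold almost surely for each choice of the arguments.

\begin{definition}
An It\^o solution $\nu$ of \eqref{sde} under $\PP$ is \emph{integrable} if, for all $X,\chi,\psi$, the processes
\begin{equation}\label{xck}
x_t=(\chi\mid\nu^t(X)\psi),\quad
c_t=(\chi\mid\nu^t(\gamma_tX)\psi),\quad
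k_t=(\chi\mid\nu^t(\kappa_tX)\psi)
\end{equation}
are such that $\E|c_t|+(\E|k_t|)^2$ is locally integrable and $\int k\,\dd y$ is a martingale.
\end{definition}

This class contains the usual square-integrable solutions. The two equations are linked by the exponentials
\[
e_g^t=\exp\Big\{\int_0^tg\,\dd y-\frac12\int_0^tg^2\,\dd r\Big\},\qquad e_g(t)=e_g^t(Y).
\]
By Proposition~\ref{ac}, the action of $e_g(t)$ on $\rD$ does not depend on the version of $e_g^t$. For purely imaginary $g$ these exponentials are bounded. For other $g$ we use the condition
\begin{equation}\tag{E}
\sup_{t\le T}\int e_g^t\,\dd\QQ_\chi<\infty
\qquad\text{for all real }g\in\mathcal K,\ \chi\in\rD,\ T<\infty .
\end{equation}
The integral in (E) is the expectation of $e_g(t)$ in the vector $\chi$. So (E) is necessary for the vacuum expectations of $\iota(t,X)e_g(t)$ to exist and solve \eqref{ode} for all $g$. It is presupposed in \cite{B}, where $e_g(t)$ is treated as a quantum It\^o process.

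\medskip\noindent\textbf{2.2. The filtering theorem.}
We construct the solution first, by a second application of Lemma~\ref{key}. Its probabilistic meaning is then immediate, and \eqref{ode} follows by averaging.

\begin{theorem}\label{main}
Assume \textup{(A)}, \textup{(B)} and \textup{(C)}.

\textup{(i)} The relation
\begin{equation}\label{def}
\E\big[1_B\,(\chi\mid\mu^t(X)\psi)\big]=\big(1_B(Y)\chi\mid\iota(t,X)\psi\big),\qquad B\in\Sigma_t,
\end{equation}
defines an adapted family $\mu^t$, which is an integrable solution of \eqref{sde}.

\textup{(ii)} The maps $\mu^t$ are positive, and $I^t=\mu^t(I)$ is a positive martingale. For a unit vector $\psi\in\rD$, $\rho^t=(\psi\mid I^t\psi)$ is the density of $\QQ_\psi$ on $\Sigma_t$ with respect to $\PP$. The quotient
\[
\pi_t(X)=(\psi\mid\mu^t(X)\psi)/\rho^t,
\]
defined where $\rho^t\ne0$, is the a posteriori state: for bounded $\Sigma_t$-measurable $f$,
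\begin{equation}\label{post}
\int f\,\pi_t(X)\,\dd\QQ_\psi=\big(\psi\mid f(Y)\iota(t,X)\psi\big).
\end{equation}

\textup{(iii)} For every imaginary $g\in\mathcal K$, and under \textup{(E)} for every $g\in\mathcal K$, the vacuum expectation $\mu_g^t(X)$ of $\iota(t,X)e_g(t)$ solves \eqref{ode} and is the Wiener average
\begin{equation}\label{avg}
\mu_g^t(X)=\E\big[\mu^t(X)\,e_g^t\big].
\end{equation}

\textup{(iv)} If \eqref{ode} has a unique solution for each imaginary $g$, then $\mu$ is the only integrable solution of \eqref{sde}. If this uniqueness is assumed only in a class containing $\mu_g$, the conclusion holds among the integrable solutions whose averages lie in that class.
\end{theorem}

\begin{proof}
(i) Fix $\chi\in\rD$. For $v\in\mathcal H$, the complex measure $B\mapsto(1_B(Y)\chi\mid v)$ on $\Sigma_t$ has a density $\Pi_tv$ with respect to $\PP$, by Proposition~\ref{ac}. For $f\in L^2(\Sigma_t,\QQ_\chi)$,
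\begin{equation}\label{pi}
\E[f\,\Pi_tv]=(\bar f(Y)\chi\mid v),\qquad
\E|f\,\Pi_tv|\le\|f(Y)\chi\|\,\|v\| .
\end{equation}
Indeed, for bounded $f$ the equality is clear and the inequality follows on changing the phase of $f$; truncation gives the general case. Since $\Pi_tv=\E[\Pi_Tv\mid\Sigma_t]$ for $t\le T$, the process $\Pi_tv_t$ has a progressive version whenever $v_t$ is measurable in $t$.

Set $(\chi\mid\mu^t(X)\psi)=\Pi_t\,\iota(t,X)\psi$, which is \eqref{def}, and define $x,c,k$ by \eqref{xck} with $\nu=\mu$. Then $x_0=(\chi\mid X\psi)$. By \eqref{pi}, the functions $\E|c_t|$, $\E|y_tc_t|$ and $(\E|k_t|)^2$ are locally integrable.

Apply Lemma~\ref{key} to $v_r=\iota(r,X)\psi$. By (C), the last two terms in \eqref{two} add up to
\[
\big(F\chi\mid\iota(r,G_rX+\delta_rX)\psi\big)=\E[1_Bk_r].
\]
So \eqref{one} and \eqref{two} say that
\begin{equation}\label{mart}
x_t+\int_0^tc_r\,\dd r\qquad\text{and}\qquad y_tx_t+\int_0^t(y_rc_r-k_r)\,\dd r
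\end{equation}
are $\PP$-martingales. Representing the first one as a stochastic integral, we obtain $\dd x+c\,\dd t=h\,\dd y$ for some $h$. The differential of the second is then
\[
(x+yh)\,\dd y+(h-k)\,\dd t .
\]
Its drift must vanish, so $h=k$ almost everywhere. This is \eqref{sde}, and $\int k\,\dd y$ is a martingale by \eqref{mart}.

(ii) Take $\chi=\psi$. By \eqref{def} and (C),
\[
\E\big[1_B\,(\psi\mid\mu^t(X^*X)\psi)\big]=\|1_B(Y)\iota(t,X)\psi\|^2\ge0 .
\]
This gives positivity, and for $X=I$ it identifies $\rho^t$. For $X=I$ the right side of \eqref{def} does not depend on $t$, which is the martingale property. On $B=\{\rho^t=0\}$ we have $x_t=0$ by \eqref{pi}, because $1_B(Y)\psi=0$. Hence $x_t=\rho^t\pi_t(X)$, and \eqref{post} is the equality in \eqref{pi}.

(iii) Formula \eqref{avg} is \eqref{pi} with $f=e_g^t$, the order of the two operators being immaterial by (C). Under (E), $\|e_g(t)\chi\|$ is finite and locally bounded, since $|e_g^t|^2\le Ce^t_{2\operatorname{Re}g}$.

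Let $g$ be imaginary, and let $x,c,k$ come from any integrable solution. From $\dd e_g^t=g(t)e_g^t\,\dd y_t$ and It\^o's formula, $x_te_g^t-\int_0^t(g(r)k_r-c_r)e_g^r\,\dd r$ is a local martingale. Here $e_g$ is bounded, $\int_0^T(|gk|+|c|)\,\dd r$ is integrable, and $x$ is a martingale minus $\int c\,\dd r$. So the values of this local martingale at stopping times bounded by $T$ are uniformly integrable, and
\begin{equation}\label{int}
\E[x_te_g^t]=x_0+\int_0^t\E\big[(g(r)k_r-c_r)\,e_g^r\big]\,\dd r .
\end{equation}
This is \eqref{ode} for the averages of that solution, and in particular for $\mu_g$.

Now assume (E), return to $\mu$, and write a general $g$ as $g_1+ig_2$ with $g_1,g_2$ real. Put $g_z=zg_1+ig_2$. For $|z|\le\lambda$ we have $|e^r_{g_z}|\le C(e^r_{\lambda g_1}+e^r_{-\lambda g_1})$. By \eqref{pi} and dominated convergence, both sides of \eqref{int} for $g_z$ are entire in $z$. They agree on the imaginary axis, hence at $z=1$.

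(iv) Let $\nu$ be an integrable solution. By \eqref{int} its averages solve \eqref{ode} for imaginary $g$, so they equal $\mu_g$. Thus the difference $\Delta_t$ of corresponding matrix elements of $\nu^t(X)$ and $\mu^t(X)$ satisfies $\E[\Delta_te_g^t]=0$. Taking step functions $g$, we see that every finite-dimensional marginal of the measure $\Delta_t\,\dd\PP$ on $\Sigma_t$ has zero Fourier transform. Hence $\Delta_t=0$.
\end{proof}

\noindent\textbf{2.3. Special cases.}
For inner flows, $\delta_tX=[X,L_t]$ and $G_t=L_t+L_t^*$, so that $\kappa_tX=L_t^*X+XL_t$. For an algebra of smooth functions, $\delta_t$ is a vector field and \eqref{sde} is the Zakai equation with correlated noise. The proof makes no distinction between them.

\begin{remark}
If $\iota(t,X)$ is bounded, \eqref{pi} gives
\[
\E|(\chi\mid\mu^t(X)\psi)|\le\|\iota(t,X)\|\,\|\chi\|\,\|\psi\|.
\]
For such $X$, and always for $X=I$, relation \eqref{def} and part (ii) therefore extend by continuity to all initial vectors in $\rH$.
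\end{remark}

\begin{remark}
If $\|G(t)\|$ is locally square-integrable, then (E) holds. Indeed (C) gives $|m_r|\le\|G(r)\|$ in the proof of Proposition~\ref{ac}, and $e_g^t$ is the product of $\exp\int_0^tgm\,\dd r$ and an exponential martingale of $M$.
\end{remark}

\begin{remark}
Under (E), uniqueness in \eqref{ode} may be assumed for real $g$ instead. Part (iv) then holds among those integrable solutions for which, for all real $g$, $\E|x_te_g^t|$ is finite and $\E|c_te_g^t|+(\E|k_te_g^t|)^2$ is locally integrable. These include $\mu$ and all square-integrable solutions. By the continuation in (iii), their averages solve \eqref{ode} for real $g$. They therefore equal $\mu_g$ for real $g$, and by analyticity for imaginary $g$.
\end{remark}

\section*{Appendix}

\noindent\textbf{1.}
Under (A), (B) and (E), condition (C) follows from the algebraic relation $[\iota(t,X),Y(s)]=0$ on $\mathcal D$, $s\le t$, used in \cite{B}. To see this, let $\ell$ be a real linear combination of finitely many such $Y(s)$, and put $Z=\iota(t,X^*)$. By (E), $\chi$ is in the domain of $e^{4|\ell|}$, so $\|\ell^n\chi\|\le C4^{-n}n!$. Consequently
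\[
\|\ell^nZ\chi\|^2=(\ell^{2n}\chi\mid Z^*Z\chi)\le C'4^{-2n}(2n)!\le C'(2^{-n}n!)^2 .
\]
The series for $e^{i\ell}$ thus converges on both $\chi$ and $Z\chi$, and termwise comparison gives $(e^{i\ell}\chi\mid\iota(t,X)h)=(e^{i\ell}Z\chi\mid h)$. The two sides of (C), as measures in $B$, have the same Fourier transforms and so coincide.

\medskip\noindent\textbf{2.}
In the bounded case the matrix elements come from operators. Let $\rD=\rH$, let $\mathcal A$ be a $C^*$-algebra, and let $\gamma_t,\kappa_t$ be strongly measurable with $\|\gamma_t\|+\|\kappa_t\|^2$ locally integrable. By the It\^o isometry, the Picard iterates for \eqref{sde} converge in the norm
\[
\sup\big\{\|\nu^t(X)\psi\|_{L^2(\PP;\rH)}:\ t\le T,\ \|X\|\le1,\ \|\psi\|\le1\big\}.
\]
For imaginary $g$, both $\mu_g$ and the averages of the limit are locally bounded in norm. Gronwall's inequality gives uniqueness for \eqref{ode} in this class. By Theorem~\ref{main}(iv) the limit is $\mu$, so $\mu^t(X)$ is a bounded operator $\rH\to L^2(\PP;\rH)$.

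\medskip\noindent\textbf{3.}
Under (A)--(C) alone, matrix elements cannot be avoided. Let $\rH=\ell^2\{2,3,\dots\}$, $a_n=\sqrt{2\log n}$ and $\|\psi\|_\xi^2=\sum\xi^{a_n}|\psi_n|^2$. Let $\mathcal A$ consist of the diagonal matrices with entries bounded by a polynomial in $a_n$. Take the constant flow and $G_t=\operatorname{diag}(a_nr_n(t))$, where $r_n$ are the Rademacher functions. The Cameron--Martin formula gives
\[
I^1=\operatorname{diag}\big(\exp\{a_nz_n-a_n^2/2\}\big),\qquad z_n=\int_0^1r_n\,\dd y ,
\]
where the $z_n$ are independent standard Gaussian variables under $\PP$. By the Borel--Cantelli lemma, $z_n>0.9\,a_n$ infinitely often, and for these $n$ the entry of $I^1$ exceeds $n^{0.8}$. The vector $\psi_n=n^{-2/3}$ belongs to $\rD$, but almost surely $I^1\psi\notin\rH$.

\begin{thebibliography}{99}

\bibitem{B} V. P. Belavkin, \emph{Quantum diffusion, measurement and filtering}, Theory Probab. Appl. \textbf{38} (1993) and \textbf{39} (1994); arXiv:quant-ph/0510028.

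\bibitem{B92} V. P. Belavkin, \emph{Quantum stochastic calculus and quantum nonlinear filtering}, J. Multivariate Anal. \textbf{42} (1992), 171--201.

\bibitem{BGM} L. Bouten, M. Gu\c{t}\u{a} and H. Maassen, \emph{Stochastic Schr\"odinger equations}, J. Phys. A \textbf{37} (2004), 3189--3209.

\bibitem{BH} L. Bouten and R. van Handel, \emph{Quantum filtering: a reference probability approach}, arXiv:math-ph/0508006.

\bibitem{BHJ} L. Bouten, R. van Handel and M. R. James, \emph{An introduction to quantum filtering}, SIAM J. Control Optim. \textbf{46} (2007), 2199--2241.

\bibitem{FKK} M. Fujisaki, G. Kallianpur and H. Kunita, \emph{Stochastic differential equations for the non linear filtering problem}, Osaka J. Math. \textbf{9} (1972), 19--40.

\bibitem{GK} J. Gough and C. K\"ostler, \emph{Quantum filtering in coherent states}, arXiv:1303.0578.

\bibitem{GR} J. Gough and D. Rees, \emph{The universe as a detector: a quantum filtering formulation of the Di\'osi--Penrose model}, arXiv:2601.17384.

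\bibitem{H} A. S. Holevo, \emph{Quantum stochastic calculus}, J. Soviet Math. \textbf{56} (1991), 2609--2624.

\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, \emph{Quantum Ito's formula and stochastic evolutions}, Comm. Math. Phys. \textbf{93} (1984), 301--323.

\bibitem{KZ} T. Kailath and M. Zakai, \emph{Absolute continuity and Radon--Nikodym derivatives for certain measures relative to Wiener measure}, Ann. Math. Statist. \textbf{42} (1971), 130--140.

\bibitem{M} P.-A. Meyer, \emph{Quantum Probability for Probabilists}, Lecture Notes in Math. 1538, Springer, 1993.

\bibitem{O} M. Ozawa, \emph{Conditional probability and a posteriori states in quantum mechanics}, Publ. Res. Inst. Math. Sci. \textbf{21} (1985), 279--295.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Z} M. Zakai, \emph{On the optimal filtering of diffusion processes}, Z. Wahrsch. Verw. Gebiete \textbf{11} (1969), 230--243.

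\end{thebibliography}
\end{document}
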